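\documentclass[amsfonts]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\cC}{{\cal C}}
\newcommand{\cR}{{\cal R}}
\newcommand{\sG}{{\sf G}}
\newcommand{\sL}{{\sf L}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Var}{{\rm Var}\,}
\newcommand{\bone}{{\bf 1}}
\newcommand{\stmt}[2]{\medskip\noindent{\bf #1.} {\it #2}\medskip}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}
\title{\bf Sharp bounds between the Gaussian and Laplace critical noise levels\\ of binary linear codes under optimal decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far apart the critical noise levels of a family of binary linear codes can be on the Gaussian and Laplace channels, under optimal decoding. The Laplace level lies between the value that matches the Bhattacharyya parameter of the critical Gaussian channel and the value that matches its capacity. Every value in this range occurs, at every positive rate below that capacity. The bounds follow from finite-length entropy inequalities that compare Laplace noise with any symmetric log-concave noise.
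\end{abstract}

\maketitle

An error-correcting code is normally evaluated on a few model channels and then used on others. For channels with real outputs the usual models are additive Gaussian and additive Laplace noise, and both have served to assess Gallager's low-density parity-check codes~\cite{gallager,richardson}. It is therefore useful to know how much the performance of a code on one of them says about its performance on the other.

Statistical physics describes the breakdown of optimal decoding as a thermodynamic transition, beyond which the plausible codewords have extensive entropy~\cite{vanmourik,tanaka}. Skantzos, van Mourik and Saad~\cite{sms} located this transition on both channels by a replica calculation of the magnetization enumerator. For the regular code with $K=6$ bits per check and $C=3$ checks per bit, they found the Gaussian variance $\sigma_c^2=0.899$ and the Laplace scale $\lambda_c=0.712$. These numbers come from separate calculations. One may ask how far either of them could be improved, by any other choice of linear code, while the other is held fixed.

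Two kinds of rigorous comparison between channels bear on this question. The first is the ``more capable'' order of K\"orner and Marton~\cite{korner}, which applies to all codes, linear or not. Among symmetric channels of a given capacity, the binary symmetric channel is the least capable and the erasure channel the most capable~\cite{geng,sasoglu}; a quantitative version of the order is studied in~\cite{kougang}. The second kind uses linearity to pass from the erasure channel to other channels~\cite{samorodnitsky,hazla}. Its sharp form was obtained recently~\cite{sharp}: linear codes of rate $R$ that achieve the erasure capacity can be decoded on every symmetric channel whose Bhattacharyya parameter is below $1-R$, and this range cannot be enlarged. Neither comparison answers the question. Starting from $\sigma^2=0.899$, the more capable order guarantees nothing beyond $\lambda\approx0.628$, and the route through the erasure channel of equal capacity stops at $\lambda\approx0.573$.

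Here we find the exact range of $\lambda_c$ for every $\sigma_c$ (Theorem~2). For $\sigma_c^2=0.899$ it runs from about $0.688$ to about $0.724$. The underlying fact (Theorem~1) is that, for every binary linear code, Laplace noise leaves the {\em largest} entropy among symmetric log-concave noises of the same capacity, and the {\em smallest} among those of the same Bhattacharyya parameter. The first half is a more capable comparison, proved by a crossing argument of the type used in~\cite{geng}. The second half is the main new result, and it is false for nonlinear codes. It rests on a monotonicity property obtained by combining the gauge symmetry of the code~\cite{nishimori} with Pr\'ekopa's theorem, which states that marginals of log-concave functions are log-concave~\cite{prekopa}.

We write bits as $\pm1$, so that a linear code $\cC$ of length $M$ is a subgroup of $\{1,-1\}^M$ under componentwise multiplication, with identity $\bone$ and rate $M^{-1}\log_2|\cC|$. A uniformly random codeword $X$ is sent and $Y=X+n$ is received. The components of $n$ are independent. Throughout, a {\em noise} is an even log-concave probability density on the real line. The two main examples are
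\begin{equation}
{\rm Gaussian:}\quad \sG_\sigma(n)=\frac{e^{-n^2/2\sigma^2}}{\sqrt{2\pi\sigma^2}}\ ,
\hspace{12mm}
{\rm Laplace:}\quad \sL_\lambda(n)=\frac{e^{-|n|/\lambda}}{2\lambda}\ .
\end{equation}
When all components have noise $f$, we denote the conditional entropy $H(X|Y)$, in nats, by $S_f(\cC)$. This is the entropy of the solutions to the decoding problem at the Nishimori temperature. The block error probability of optimal decoding is $P_B=1-\E\max_xP(x|Y)$. Since $1-p\le-\ln p$, and by Fano's inequality,
\begin{equation}
P_B\le S_f(\cC)\le H_2(P_B)+P_B\ln(|\cC|-1)\ ,
\label{eq:fano}
\end{equation}
where $H_2$ is the binary entropy and $|\cC|\ge2$.

Two numbers describe a single use of the channel. One is the conditional entropy $s(f)$ of an uncoded bit, so that the capacity is $1-s(f)/\ln2$. The other is the Bhattacharyya parameter $Z(f)=\int\sqrt{f(y-1)f(y+1)}\,dy$. Both are integrals of the even function
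\begin{equation}
r_f(h)=\int\min\{e^{h}f(y-1),\,e^{-h}f(y+1)\}\,dy\ ,
\label{eq:r}
\end{equation}
which is, up to normalization, the Bayes error for a bit placed in an external field $h$. Representations of this type are classical; see~\cite{liese}. Splitting the integrals where $ae^h=be^{-h}$ gives, for $a,b\ge0$,
\begin{equation}
\int\min\{ae^h,be^{-h}\}\,dh=2\sqrt{ab}\ ,\qquad
\int\frac{\min\{ae^h,be^{-h}\}}{\cosh h}\,dh=a\ln\frac{a+b}{a}+b\ln\frac{a+b}{b}\equiv\eta(a,b)\ ,
\label{eq:eta}
\end{equation}
and hence
\begin{equation}
Z(f)=\int_0^\infty r_f(h)\,dh\ ,\qquad s(f)=\int_0^\infty\frac{r_f(h)}{\cosh h}\,dh\ .
\label{eq:Zs}
\end{equation}
For Gaussian noise $Z(\sG_\sigma)=e^{-1/2\sigma^2}$. For Laplace noise, with $t=1/\lambda$, direct integration yields
\begin{equation}
r_{\sL_\lambda}(h)=\min\{e^{-t},e^{-|h|}\}\ ,\quad
Z(\sL_\lambda)=(1+t)e^{-t}\ ,\quad
s(\sL_\lambda)=e^{-t}\arctan(\sinh t)+\ln(1+e^{-2t})\ .
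\label{eq:laplace}
\end{equation}

We compare two noises by exchanging them one site at a time, so we now allow each site $j$ its own noise $\phi_j$. Fix a site $i$, write $y'=(y_j)_{j\ne i}$, and put
\[
p_x(y')=\prod_{j\ne i}\phi_j(y_j-x_j)\ ,\qquad
P_\pm(y')=\frac1{|\cC|}\sum_{x\in\cC:\,x_i=\pm1}p_x(y')\ .
\]
In the chain rule $H(X|Y)=H(X_i|Y)+H(X|X_i,Y')$, the last term does not involve $\phi_i$. The first term is the integral over $y$ of $\eta\big(P_+\phi_i(y_i-1),P_-\phi_i(y_i+1)\big)$. Inserting (\ref{eq:eta}) and shifting $h$ by $\frac12\ln(P_+/P_-)$, we obtain
\begin{equation}
H(X_i|Y)=\int_{-\infty}^\infty r_{\phi_i}(h)\,k_i(h)\,dh\ ,\qquad
k_i(h)=\int\frac{2P_+P_-}{e^{-h}P_++e^{h}P_-}\,dy'\ .
\label{eq:kernel}
\end{equation}
Here and below, a fraction with zero numerator is zero. The kernel $k_i$ contains all the dependence on the code and on the other sites. Its shape is constrained from two sides.

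\stmt{Lemma 1}{For every binary linear code and all even log-concave densities $\phi_j$, the kernel $k_i$ is even and finite. On $[0,\infty)$, the function $k_i(h)$ is nonincreasing and $k_i(h)\cosh h$ is nondecreasing.}

\pf If no codeword has $x_i=-1$, then $k_i=0$. Assume otherwise. Because the densities are even, we have the gauge identity $p_z(xy')=p_{zx}(y')$ for $x,z\in\cC$. A codeword with $x_i=-1$ thus exchanges $P_+$ and $P_-$, which shows that $k_i$ is even. Averaging (\ref{eq:kernel}) over $\pm h$ gives
\[
k_i(h)\cosh h=\int\frac{2P_+P_-(P_++P_-)\cosh^2h}{(P_+-P_-)^2+4P_+P_-\cosh^2h}\,dy'\ .
\]
The right side is nondecreasing in $\cosh h$ and is at most $1/2$.

To see that $k_i$ itself is nonincreasing, expand $P_+P_-$ as a sum over pairs of codewords $x,\tilde x$ with $x_i=1$ and $\tilde x_i=-1$. In each term substitute $y'\to xy'$ and set $c=x\tilde x$. There are $|\cC|/2$ choices of $x$, so
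\begin{equation}
k_i(h)=\sum_{c\in\cC:\,c_i=-1}\ \int\frac{p_{\bone}(y')\,p_c(y')}{\sum_{z\in\cC}e^{-hz_i}p_z(y')}\,dy'\ .
\label{eq:pairs}
\end{equation}
Fix $c$ and let $J=\{j\ne i:c_j=-1\}$. Hold the outputs outside $J$ fixed, and put
\[
a_z=\prod_{j\notin J\cup\{i\}}\phi_j(y_j-z_j)\ ,\qquad V_j=-\ln\phi_j\ .
\]
Note that $a_{zc}=a_z$. We may assume $a_{\bone}>0$. The integrand in (\ref{eq:pairs}) vanishes unless $y_J$ lies in the symmetric convex set on which $\prod_{j\in J}\phi_j(y_j-1)\phi_j(y_j+1)>0$. On this set we divide numerator and denominator by that product, and the integrand becomes
\begin{equation}
a_{\bone}^2\left[\,\sum_{z\in\cC}a_z\exp\Big(-hz_i+\sum_{j\in J}V_j(y_j+z_j)\Big)\right]^{-1}.
\label{eq:logconcave}
\end{equation}
Each exponent is convex in $(h,y_J)$, and a sum of log-convex functions is log-convex. Hence (\ref{eq:logconcave}) is jointly log-concave in $(h,y_J)$. It is also invariant under $(h,y_J)\to(-h,-y_J)$, which turns the term of $z$ into the term of $zc$.

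By Pr\'ekopa's theorem, the integral of (\ref{eq:logconcave}) over $y_J$ is an even log-concave function of $h$. As in Anderson's inequality~\cite{anderson}, it is therefore nonincreasing for $h\ge0$. Monotonicity is preserved when we integrate over the remaining outputs and sum over $c$.
\epf

We next compare the functions $r_f$ of two noises. Following van Zwet~\cite{vanzwet}, we say that $f$ has {\em heavier tails} than $g$ if a variable of density $f$ is carried to one of density $g$ by a continuous, odd, nondecreasing map $T$ of the real line that is concave on $[0,\infty)$. This relation does not depend on the scale of either noise. With $Q_f(a)=\int_a^\infty f$, it implies $Q_f=Q_g\circ T$.

Laplace noise has heavier tails than every log-concave noise $g$. Indeed, $Q_g$ is log-concave by Pr\'ekopa's theorem. Thus $-\lambda\ln(2Q_g)$ is a convex increasing bijection from $\{a\ge0:Q_g(a)>0\}$ onto $[0,\infty)$, and the odd extension of its inverse is the required map.

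\stmt{Lemma 2}{Let $f$ and $g$ be even log-concave densities, with $f$ having heavier tails than $g$. There is $h_0\in[0,\infty]$ such that $r_g\ge r_f$ on $[0,h_0)$ and $r_g\le r_f$ on $(h_0,\infty)$.}

\pf Put $\ell_h(\alpha,\beta)=e^h\alpha+e^{-h}\beta$. By log-concavity the ratio $f(y-1)/f(y+1)$ is nondecreasing, so the minimum in (\ref{eq:r}) is decided by a threshold on $y$. This gives
\begin{equation}
r_f(h)=\inf_u\ \ell_h\big(Q_f(1+u),Q_f(1-u)\big)\ .
\label{eq:roc}
\end{equation}
For $h\ge0$ it suffices to take $u\ge0$, which puts the larger weight on the smaller probability. Since $Q_f$ is nonincreasing, (\ref{eq:roc}) also implies
\begin{equation}
\ell_h\big(Q_f(a),Q_f(a')\big)<r_f(h)\quad\Longrightarrow\quad a+a'>2\ .
\label{eq:beat}
\end{equation}
The same statements hold for $g$. Finally, $D(v)=T(1+v)+T(1-v)$ is nonincreasing for $v\ge0$, because $T'$ is even and is nonincreasing on the positive axis.

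Suppose the lemma fails. Then there are $0\le h_1<h_2$ with $r_g(h_1)<r_f(h_1)$ and $r_f(h_2)<r_g(h_2)$. Choose $u,v\ge0$ such that the points
\[
A=\big(Q_g(1+u),Q_g(1-u)\big)\ ,\qquad B=\big(Q_f(1+v),Q_f(1-v)\big)
\]
satisfy $\ell_{h_1}(A)<r_f(h_1)$ and $\ell_{h_2}(B)<r_g(h_2)$. Using $Q_f=Q_g\circ T$ and applying (\ref{eq:beat}) to $g$ and $B$, we get $D(v)>2$.

We also have $\ell_{h_1}(A-B)<0<\ell_{h_2}(A-B)$. The first coordinate of $A-B$ is therefore positive and the second negative, which means that
\[
T(1-v)<1-u\le1+u<T(1+v)\ .
\]
By continuity there are $a'\le a<1+v$ with $T(a)=1+u$ and $T(a')=1-u$. Then $A=(Q_f(a),Q_f(a'))$, and (\ref{eq:beat}) gives $a+a'>2$. It follows that $0<a-1<v$ and
\[
D(a-1)=T(a)+T(2-a)\le T(a)+T(a')=2<D(v)\ ,
\]
contrary to the monotonicity of $D$.
\epf

For such a pair of noises, the two lemmas reduce the comparison over all linear codes to the numbers $Z$ and $s$.

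\stmt{Theorem 1}{Let $f$ and $g$ be even log-concave densities, with $f$ having heavier tails than $g$.\\
(a) $S_f(\cC)\le S_g(\cC)$ for every binary linear code $\cC$ if and only if $Z(f)\le Z(g)$.\\
(b) $S_g(\cC)\le S_f(\cC)$ for every binary linear code $\cC$ if and only if $s(g)\le s(f)$.}

\pf Put $\Delta=r_g-r_f$ and change the noise from $f$ to $g$ one site at a time. Lemma~1 applies at every step. By (\ref{eq:kernel}), the step at site $i$ changes the entropy by $2\int_0^\infty\Delta k_i\,dh$. If $h_0<\infty$, Lemmas~1 and~2 and equation (\ref{eq:Zs}) give
\begin{equation}
k_i(h_0)\,[Z(g)-Z(f)]\ \le\ \int_0^\infty\Delta(h)k_i(h)\,dh\ \le\ k_i(h_0)\cosh h_0\,[s(g)-s(f)]\ .
\end{equation}
The left inequality proves sufficiency in (a), and the right one in (b). If $h_0=\infty$, then $\Delta\ge0$. In that case (a) is immediate, and the condition in (b) forces $\Delta=0$.

Necessity in (b) follows from a single uncoded bit. For (a), consider the repetition code $\cR_m$ of length $m$. By Chernoff's theorem~\cite{chernoff}, its error probability satisfies $P_B^{1/m}\to\inf_{0<\theta<1}\int f(y-1)^\theta f(y+1)^{1-\theta}dy$. By convexity and symmetry in $\theta$, this infimum is $Z(f)$. Then (\ref{eq:fano}) gives
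\begin{equation}
S_f(\cR_m)^{1/m}\to Z(f)\ ,
\label{eq:rep}
\end{equation}
and likewise for $g$. Hence $Z(f)>Z(g)$ implies $S_f(\cR_m)>S_g(\cR_m)$ for large $m$.
\epf

Uniform noise produces an erasure channel. For uniform $g$, the condition in (a) is thus the one already found in~\cite{sharp}, where the other channel may be any symmetric channel. What (a) adds is that the reference channel need not be an erasure channel. Taking $f$ to be Laplace noise gives the two extremal properties stated in the introduction.

For Gaussian $g$, define $\lambda_\pm(\sigma)$ by
\begin{equation}
\Big(1+\frac1{\lambda_-}\Big)e^{-1/\lambda_-}=e^{-1/2\sigma^2}\ ,\qquad s(\sL_{\lambda_+})=s(\sG_\sigma)\ .
\label{eq:edges}
\end{equation}
Both are continuous increasing bijections of $(0,\infty)$. We set $\lambda_\pm(0)=0$ and $s(\sG_0)=0$. For every linear code of every length, and so also on average over any Gallager ensemble,
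\begin{equation}
S_{\sL_{\lambda_-(\sigma)}}(\cC)\ \le\ S_{\sG_\sigma}(\cC)\ \le\ S_{\sL_{\lambda_+(\sigma)}}(\cC)\ .
\label{eq:sandwich}
\end{equation}

We now turn to critical noise levels. In each of the two families, $S$ and $P_B$ are nondecreasing in the noise level, since stronger noise is obtained by adding an independent variable to weaker noise. To pass from $\sL_{\lambda'}$ to $\sL_\lambda$ with $\lambda>\lambda'$, this variable is zero with probability $(\lambda'/\lambda)^2$ and has density $\sL_\lambda$ otherwise.

For a sequence of codes of length $M\to\infty$, the {\em thermodynamic} critical level is the supremum of the noise levels at which $S/M\to0$. The {\em block} critical level is the supremum of those at which $P_B\to0$. An empty supremum is zero. By (\ref{eq:fano}) the block level never exceeds the thermodynamic one. To apply (\ref{eq:sandwich}) to the block level we need the following sharp threshold statement, which is in the spirit of~\cite{tillich}.

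\stmt{Lemma 3}{On the Gaussian or the Laplace channel, if a sequence of binary linear codes has $P_B\to0$ at some noise level, then $S\to0$ at every smaller noise level.}

\pf Write $S=S(t)$, with $t=1/\sigma^2$ or $t=1/\lambda$. By gauge symmetry we may send $\bone$, and then $S=\E F$ with $F=-\ln P(\bone|Y)\ge0$. Let $\bra x_j\ket$ be the posterior mean of bit $j$. The derivative of $F$ in $y_j$ is $t(\bra x_j\ket-1)$, multiplied in the Laplace case by the indicator of $|y_j|<1$.

We use the Poincar\'e inequality $\Var F\le c_P\,\E|\nabla F|^2$. It holds with $c_P=\sigma^2$ for products of Gaussian densities and with $c_P=4\lambda^2$ for products of Laplace densities~\cite{bobkov}. In the Gaussian case $-S'(t)=\frac12\sum_j\E(1-\bra x_j\ket)^2$~\cite{guo}, so $\Var F\le2t|S'(t)|$. In the Laplace case (\ref{eq:laplace}) and (\ref{eq:kernel}) give
\begin{equation}
-S'(t)=\sum_je^{-t}\int_{-t}^tk_j(h)\,dh=\sum_j\E\big[(1-\bra x_j\ket)^2;\ |Y_j|<1\big]\ .
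\label{eq:dS}
\end{equation}
For the second equality, note that by gauge symmetry the expectation is the integral of $4ab/(a+b)$ over $|y_j|<1$ and the other outputs, where $a=\frac t2e^{-t+ty_j}P_+$ and $b=\frac t2e^{-t-ty_j}P_-$. Hence $\Var F\le4|S'(t)|$.

Let $P_B\le\varepsilon$ at $t_0$, fix $t_1>t_0$, and put $\kappa=\max\{4,2t_1\}$ and $U=1-e^{-F}\in[0,1]$. For $t\in[t_0,t_1]$,
\[
\E U=1-\E\sum_xP(x|Y)^2\le1-(1-P_B)^2\le2\varepsilon\ .
\]
Since $F\le(1+F)U$, the Cauchy--Schwarz inequality gives
\[
S\le(1+S)\,\E U+{\rm Cov}(F,U)\le2\varepsilon(1+S)+\sqrt{2\varepsilon\kappa|S'|}\ .
\]
Fix $\gamma\in(0,1]$ and suppose that $S(t_1)\ge\gamma$ and $\varepsilon\le\gamma/8$. Then $2\varepsilon(1+S)\le S/2$ throughout $[t_0,t_1]$, so $(1/S)'\ge1/(8\kappa\varepsilon)$ there. Integration gives $1/\gamma\ge(t_1-t_0)/(8\kappa\varepsilon)$, which is false for small $\varepsilon$.
\epf

The possible pairs of critical levels can now be described exactly.

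\stmt{Theorem 2}{Let a sequence of binary linear codes have limiting rate $R>0$. Let $\sigma_c$ and $\lambda_c$ be its Gaussian and Laplace critical levels, either both thermodynamic or both block. Then
\begin{equation}
R\le1-s(\sG_{\sigma_c})/\ln2\ ,\qquad \lambda_-(\sigma_c)\le\lambda_c\le\lambda_+(\sigma_c)\ .
\label{eq:region}
\end{equation}
Conversely, let $\sigma>0$, $\lambda_-(\sigma)\le\lambda\le\lambda_+(\sigma)$ and $0<R<1-s(\sG_\sigma)/\ln2$. There is a sequence of binary linear codes of limiting rate $R$ with $\sigma_c=\sigma$ and $\lambda_c=\lambda$ in both senses.}

\pf The bound on $R$ follows from Shannon's inequality
\begin{equation}
S_f(\cC)\ge\ln|\cC|-M\,[\ln2-s(f)]\ .
\label{eq:shannon}
\end{equation}
Consider first the thermodynamic levels. If $\sigma<\sigma_c$, the left half of (\ref{eq:sandwich}) gives $\lambda_-(\sigma)\le\lambda_c$. If $\lambda_+(\sigma)<\lambda_c$, the right half gives $\sigma\le\sigma_c$. Continuity of $\lambda_\pm$ then yields (\ref{eq:region}). By Lemma~3 and (\ref{eq:fano}), the block level is the supremum of the noise levels at which $S\to0$. The same argument therefore applies to it, with $S$ in place of $S/M$.

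For the converse we use the coding theorem for random linear codes~\cite{gallager68} in the following form. Given two binary-input symmetric memoryless channels of capacity at least $I$, there are linear codes of all lengths whose rates tend to $I$ and for which $P_B\to0$ on both channels. One code serves both because the random ensemble does not depend on the channel. Our code will be a direct sum of two parts, one fixing each critical level, and some bits frozen to $1$.

The first part has limiting rate $I=1-s(\sG_\sigma)/\ln2$. Since $\lambda\le\lambda_+(\sigma)$, it can be chosen with $P_B\to0$ on both $\sG_\sigma$ and $\sL_\lambda$. By (\ref{eq:shannon}), its entropy is extensive on $\sG_{\sigma'}$ for every $\sigma'>\sigma$.

For the second part, assume for now that $\lambda>\lambda_-(\sigma)$. Then $Z(\sL_\lambda)>Z(\sG_\sigma)$, and by (\ref{eq:rep}) we can fix $m$ with $S_{\sL_\lambda}(\cR_m)>S_{\sG_\sigma}(\cR_m)$. Sending each bit $m$ times turns the two channels into symmetric channels, of which the Laplace one has the smaller capacity $I_m=1-S_{\sL_\lambda}(\cR_m)/\ln2$. Take a code of limiting rate $I_m$ with $P_B\to0$ on both, and repeat each of its bits $m$ times. By (\ref{eq:dS}), $S_{\sL_\lambda}(\cR_m)$ is strictly increasing in $\lambda$. Shannon's inequality for the repeated channel thus shows that this part has extensive entropy on $\sL_{\lambda'}$ for every $\lambda'>\lambda$.

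Give the two parts positive fractions $\delta_1,\delta_2$ of the length, with $\delta_1I+\delta_2I_m/m=R$ and $\delta_1+\delta_2<1$. This is possible for small $\delta_2$, because $0<R<I$. In a direct sum the entropies add, and the error probability is at most the sum of those of the parts. The block levels are therefore at least $\sigma$ and $\lambda$, and the thermodynamic levels are at most $\sigma$ and $\lambda$. This proves the claim.

If $\lambda=\lambda_-(\sigma)$, choose levels $\lambda_j$ decreasing strictly to $\lambda$, and construct a second part for each of them. Give the $j$th one the fraction $2^{-j}\delta_2$ of the length. Include the parts with $j\le j_M$, where $j_M\to\infty$ so slowly that the sum of their error probabilities on $\sG_\sigma$ and $\sL_\lambda$ tends to zero. Their total contribution to the rate converges to a number at most $\delta_2$, so $\delta_1$ can again be chosen to give rate $R$. Every $\lambda'>\lambda$ exceeds some $\lambda_j$, and the entropy on $\sL_{\lambda'}$ is again extensive.
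\epf

Linearity is essential for the left half of (\ref{eq:sandwich}). Consider the nonlinear code whose $M$ words each contain a single $-1$. Its mutual information is the relative entropy between $f(y+1)$ and $f(y-1)$, minus the relative entropy between its output and the output of $\bone$. The subtracted term is at most $\chi^2/M$, where $\chi^2$ is the chi-square divergence of the same two densities; this is finite for both channels. Hence $S_{\sL_\lambda}\le S_{\sG_\sigma}$ can hold for all codes only if
\begin{equation}
\frac2\lambda-1+e^{-2/\lambda}\ge\frac2{\sigma^2}\ .
\end{equation}
The more capable order implies the entropy inequality for all codes, so it is subject to this restriction. This is the origin of the value $0.628$ quoted above. As $\sigma\to0$ the restriction reads $\lambda\le(1+o(1))\sigma^2$, whereas for linear codes we have obtained $\lambda_-(\sigma)\sim2\sigma^2$.

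In Table~\ref{tab:values} we evaluate (\ref{eq:edges}) at the Gaussian levels reported in~\cite{sms}. Each reported Laplace level falls inside the permitted range, whose width is about $0.035$. At the stated Gaussian level, no linear code can improve any of these Laplace entries by more than about two percent.

\begin{table}[ht]
\begin{tabular}{||c|c|c||c|c|c||}\hline\hline
$(K,C)$ & $R$ & $\sigma_c^2$ from \cite{sms} & $\lambda_-(\sigma_c)$ & $\lambda_c$ from \cite{sms} & $\lambda_+(\sigma_c)$\\ \hline\hline
(6,3) & 0.5   & 0.899 & 0.688 & 0.712 & 0.724\\ \hline
(5,3) & 0.4   & 1.253 & 0.850 & 0.875 & 0.886\\ \hline
(6,4) & 0.333 & 1.666 & 1.014 & 1.045 & 1.049\\
(9,6) & 0.333 & 1.679 & 1.019 & 1.048 & 1.054\\ \hline
(4,3) & 0.25  & 2.325 & 1.240 & 1.260 & 1.274\\
(8,6) & 0.25  & 2.396 & 1.263 & 1.271 & 1.296\\ \hline
\end{tabular}
\caption{The range of Laplace critical levels open to linear codes with a given Gaussian critical level, compared with the replica values for regular Gallager codes. The entries are numerical approximations and play no role in the proofs.}
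\label{tab:values}
\end{table}

To summarize, the Gaussian critical level of a family of binary linear codes confines its Laplace critical level to the interval (\ref{eq:region}), and no smaller interval is valid. The upper end is set by capacity and the lower end by the Bhattacharyya parameter. More generally, the entropy of a linear code under any symmetric log-concave noise lies between its entropies at two explicit Laplace noise levels.

All of these results concern optimal decoding. Theorem~1 compares entropies of whole codewords and gives no control of the individual messages in an iterative decoder. The corresponding range for the dynamical transition, which was also tabulated in~\cite{sms}, is not determined here.

\end{document}
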